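# Monitoring Least Squares Models with One Chain of Inequalities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A regression model fitted to distributed streams goes stale as the data changes, and refitting it costs communication. Gabel, Keren and Schuster gave a convex constraint that each node can check alone, and which keeps the global least squares model within a prescribed distance of its last computed value. Their proof combines an averaging lemma with two Neumann series estimates.

We prove this guarantee with one chain of three inequalities. One is the hypothesis, and the other two are triangle inequalities. The same nonzero factor appears at both ends, and canceling it finishes the proof. No series, averaging lemma or case distinction is needed, and the constraint and error bound are unchanged.

We also show that a secondary constraint in their paper, intended for infinite windows, is false as stated, and we give a valid replacement.

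**Categories and Subject Descriptors:** G.1.3 [Numerical Analysis]: Numerical Linear Algebra

**General Terms:** Theory

**Keywords:** Safe zones; least squares; distributed monitoring; perturbation bounds

## 1. INTRODUCTION

When regression data is spread over many nodes, no single node can tell how far the global model has moved. The DILSQ algorithm of Gabel, Keren and Schuster [2] gives each node a test on its own data. While every test passes, the model error is at most $\epsilon$. This guarantee is the main result of [2], where it is obtained from Lemma 1, Eq. (7) and Appendix A.

The apparent obstacle is that the model depends on the data through a matrix inverse. The usual response is to estimate how a perturbation affects the solution. This produces a denominator $1-q$, where $q$ is the relative size of the perturbation. One must then relate the global perturbation to the local ones, and deal separately with $q=1$, which the test allows.

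### Our Contribution

We show that this denominator is unnecessary. Write the model error as $tu$, where $u$ is a unit vector. Summing the local tests gives $ts\le\epsilon s$, where $s$ is the length of the image of $u$ under an invertible matrix. Hence $t\le\epsilon$, however small $s$ may be.

The proof (Section 4.2) uses only the normal equations and the definition of an operator norm. It holds for any number of nodes, any dimension and any vector norm. It also covers boundary points of the constraint at which the series in [2] diverges.

## 2. RELATED WORK

The proof in [2] splits the error into two terms and bounds each through a Neumann series. Numerical analysts have long avoided such series by placing the error on both sides of an identity and solving the resulting inequality; see Higham [4, Chapter 7]. Combined with the averaging lemma of [2], this gives the simplest earlier route to the theorem that we know, though we have not seen it written out for DILSQ. We use it as a baseline in Section 5.

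Our ingredients come from the same tradition: the equation relating an error to its residual, and the bound $\|u+Eu\|\ge1-\|E\|$ for a unit vector $u$. Enclosing a solution by means of a preconditioned residual is also the basis of Krawczyk's method [5]. We claim only the arrangement of the argument, in particular the choice of the factor to cancel.

### 2.1 Distributed Monitoring

Geometric monitoring was introduced by Sharfman, Schuster and Keren [7]. Garofalakis and Samoladas [3] studied its safe zones through convex analysis, and Bernstein et al. [1] carried model monitoring over to linear discriminant analysis. Adding up local inequalities, as we do below, is a central idea of functional geometric monitoring [6].

## 3. PROBLEM DEFINITION

Each of $k$ nodes holds a changing collection of observations $(x,y)\in\mathbb{R}^m\times\mathbb{R}$. Node $j$ summarizes its collection by $A^j=\sum xx^T$ and $c^j=\sum xy$. The global least squares model $\beta$ solves the normal equations

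$$A\beta=c,\qquad A=\sum_j A^j,\qquad c=\sum_j c^j .$$

A subscript $0$ marks values at the last synchronization, so $A_0\beta_0=c_0$. As in [2], the models are $\beta=A^{-1}c$ and $\beta_0=A_0^{-1}c_0$, so both matrices are taken to be invertible. Section 4.4 shows when invertibility of $A$ is automatic.

Given $\epsilon\ge0$, the task is to certify $\|\beta-\beta_0\|\le\epsilon$ by local tests.

## 4. MONITORING DISTRIBUTED LEAST SQUARES BY CANCELLATION

### 4.1 Notation

Vectors carry the Euclidean norm, and matrices the induced operator norm. The *drift* of node $j$ is $(\Delta^j,\delta^j)=(A^j-A_0^j,\;c^j-c_0^j)$, so that

$$A=A_0+\sum_j\Delta^j,\qquad c=c_0+\sum_j\delta^j. \tag{1}$$

Let $\hat A_0=A_0/k$ and $\hat c_0=c_0/k$. We abbreviate $P=\hat A_0^{-1}$, so $PA_0=kI$.

### 4.2 Convex Safe Zones

The safe zone of [2, Eq. (7)] is the set $\mathcal C$ of pairs $(\Delta,\delta)$ satisfying

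$$\epsilon\|P\Delta\|+\|P\delta\|+\|P\Delta\beta_0\|\le\epsilon. \tag{2}$$

The left side is a seminorm in $(\Delta,\delta)$, so $\mathcal C$ is convex and contains the origin. We now prove the guarantee.

**THEOREM 1** (Gabel, Keren and Schuster). *If $(\Delta^j,\delta^j)\in\mathcal C$ for every $j$, then $\|\beta-\beta_0\|\le\epsilon$.*

PROOF. Write $\beta-\beta_0=tu$ with $t\ge0$ and $\|u\|=1$. By Eq. (1), $tAu=c-A\beta_0=\sum_j(\delta^j-\Delta^j\beta_0)$. Therefore

$$
\begin{aligned}
t\,\|PAu\|
&\le\sum_j\big(\|P\delta^j\|+\|P\Delta^j\beta_0\|\big)
&&\text{(triangle inequality)}\\
&\le\epsilon\Big(k-\sum_j\|P\Delta^j\|\Big)
&&\text{(Eq. (2))}\\
&\le\epsilon\,\Big\|ku+\sum_jP\Delta^ju\Big\|=\epsilon\,\|PAu\|
&&\text{(triangle inequality, } \|u\|=1).
\end{aligned}
$$

Since $PA$ is invertible, $\|PAu\|>0$, and so $t\le\epsilon$. □

Giving all nodes the same drift yields the single-drift form in [2, Eq. (4)]: if $(\Delta,\delta)\in\mathcal C$ and $\hat A_0+\Delta$ is invertible, then

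$$\|(\hat A_0+\Delta)^{-1}(\hat c_0+\delta)-\beta_0\|\le\epsilon .$$

### 4.3 Infinite and Sliding Window

**Sliding Window.** The proof assumes nothing about how the drifts arise. Observations may enter and leave freely, and the current window may overlap the one used at synchronization.

**Infinite Window.** If observations never leave, Theorem 1 still applies, but Eq. (2) limits the growth of $\Delta^j$. To lift this limit, [2, Eq. (8)] proposes the alternative constraint

$$\|P\delta\|+\|\beta_0\|\le\epsilon. \tag{3}$$

This constraint is not safe. Appendix A gives observations that satisfy it with $\epsilon=1$ while the model error is arbitrarily large. Appendix B shows that it becomes valid in a weighted norm.

For Euclidean error, cancellation gives a safe constraint with no cap on $\|\Delta^j\|$. It is a distributed form of the familiar bound of an error by its residual divided by the smallest eigenvalue.

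**LEMMA 1.** *Let $\hat A_0$ be symmetric positive definite, and let every $\Delta^j$ be symmetric positive semidefinite. If every drift satisfies*

$$\|\delta-\Delta\beta_0\|\le\epsilon\,\lambda_{\min}(\hat A_0+\Delta), \tag{4}$$

*then $\|\beta-\beta_0\|\le\epsilon$.*

PROOF. With $t$ and $u$ as before,

$$t\|Au\|\le\sum_j\|\delta^j-\Delta^j\beta_0\|\le\epsilon\sum_ju^T(\hat A_0+\Delta^j)u=\epsilon\,u^TAu\le\epsilon\|Au\|.$$

As $A$ is positive definite, we may cancel $\|Au\|$. □

The matrix hypotheses hold in the infinite window model. Eq. (4) holds at zero drift, and it defines a convex set because its right side is a minimum of affine functions of $\Delta$.

### 4.4 Norm Constraint and Invertibility

The series argument in [2] assumes $\|P\Delta\|<1$ for the average drift $\Delta$, and under this assumption it also shows that $A$ is invertible. Our proof gives this as well. Its last step shows, for every unit vector $u$ and with no assumption on $A$, that

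$$\|PAu\|\ge k-\sum_j\|P\Delta^j\|.$$

Replacing each $\Delta^j$ by the average $\Delta$ leaves $A$ unchanged. Thus $\|PAu\|\ge k(1-\|P\Delta\|)>0$, and $A$ has trivial kernel.

Appendix A of [2] states that Eq. (2) implies $\|P\Delta\|<1$. For $\epsilon>0$ it implies only $\|P\Delta\|\le1$. For example, if $\beta_0=0$, both $(\hat A_0,0)$ and $(-\hat A_0,0)$ lie in $\mathcal C$. If all nodes have the first drift, the series diverges, while Theorem 1 applies. If all have the second, then $A=0$ and $\beta$ is undefined. So the assumption that $\beta$ is defined cannot be dropped altogether.

### 4.5 Regularization and Variants

Theorem 1 uses neither symmetry nor an inner product. It holds for any two invertible linear systems related by Eq. (1), in any vector norm with its induced operator norm.

For ridge regression with a fixed regularization matrix $R$, add $R^TR/k$ to each $A^j$ and $A_0^j$. For generalized least squares, the theorem applies whenever the weighted normal equations are sums of local terms. For instance, suppose node $j$ has data $X_j,y_j$ and error covariance $S_j$, and errors at different nodes are uncorrelated. Then take $A^j=X_j^TS_j^{-1}X_j$ and $c^j=X_j^TS_j^{-1}y_j$.

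## 5. EVALUATION

We compare our proof with the original and with the textbook route from Section 2, which runs as follows.

First, use convexity to place the average drift $(\Delta,\delta)$ in $\mathcal C$, and rewrite the normal equations in terms of averages. Next, set $e=\beta-\beta_0$ and $q=\|P\Delta\|$, and derive $e=P\delta-P\Delta\beta_0-P\Delta e$. Taking norms gives $\|e\|\le\epsilon(1-q)+q\|e\|$. If $q<1$, solve for $\|e\|$. Otherwise, return to Eq. (2), deduce $\delta=\Delta\beta_0=0$, and conclude from $Ae=0$ that $e=0$.

| | Original [2] | Textbook route | Section 4.2 |
|---|---|---|---|
| Reduction to the average drift | yes | yes | no |
| Series estimates | two | none | none |
| Quantity divided out | $1-q$ | $1-q$ | $\lVert PAu\rVert$ |
| Can it vanish under the hypotheses? | yes | yes | no |
| Boundary $q=1$ | not covered | separate argument | same argument |

Relative to [2], we dispense with Lemmas 1–3 and the series calculations of its Appendix A. The gain over the textbook route is smaller, since that route is already short and rests on the same triangle inequalities. It consists of treating all nodes and all points of $\mathcal C$ in one step, with no reduction before it and no exceptional case after it.

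## 6. CONCLUSIONS

The DILSQ guarantee follows by summing the local constraints and canceling one nonzero factor. The argument covers the whole safe zone, along with the regularized and generalized variants. The separate infinite window constraint of [2] fails in the Euclidean norm, and the same cancellation supplies a replacement.

Our results concern correctness only. We have not revisited the window size estimates or experiments of [2], and the communication cost of Eq. (4) remains to be measured.

## APPENDIX

The appendices concern Eq. (3) only. Theorem 1 does not depend on them.

## A. INFINITE WINDOW COUNTEREXAMPLE

Let $m=2$, $\epsilon=1$ and $N\ge5$, and give each of $k\ge2$ nodes the same four observations:

| Time | $x^T$ | $y$ |
|---|---|---|
| before synchronization | $(1,0)$ | $0$ |
| before synchronization | $(0,N)$ | $0$ |
| after synchronization | $(1,N)$ | $0$ |
| after synchronization | $(0,N)$ | $N$ |

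Then $\beta_0=0$, and at every node

$$\hat A_0=\begin{pmatrix}1&0\\0&N^2\end{pmatrix},\qquad
\Delta=\begin{pmatrix}1&N\\N&2N^2\end{pmatrix},\qquad
\delta=\begin{pmatrix}0\\N^2\end{pmatrix}.$$

Both matrices are positive definite. The left side of Eq. (3) is $0$ after the third observation and $1$ after the fourth, so no node reports a violation. However,

$$\beta=\begin{pmatrix}2&N\\N&3N^2\end{pmatrix}^{-1}\begin{pmatrix}0\\N^2\end{pmatrix}=\frac15\begin{pmatrix}-N\\2\end{pmatrix},$$

so $\|\beta-\beta_0\|>N/5\ge\epsilon$, and the error is unbounded as $N$ grows.

Section 4.3 of [2] also suggests replacing $\|P\delta\|$ by $\|\Delta^{-1}\delta\|$ in Eq. (3). To refute this version, exchange the first and third observations. This leaves $\beta_0$, $\beta$ and $\delta$ unchanged, and makes $\|\Delta^{-1}\delta\|=1$.

The step that fails in [2, Appendix B] is the inference from $M\succ M'\succ0$ to $\|Mv\|\ge\|M'v\|$ for all $v$. That conclusion requires $M^2\succeq M'^2$, and squaring does not preserve the positive definite order.

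## B. INFINITE WINDOW CONSTRAINT IN A WEIGHTED NORM

Let $H=\hat A_0^{1/2}$ and $\|v\|_H=\|Hv\|$.

**LEMMA 2.** *Under the matrix hypotheses of Lemma 1, if $\|P\delta^j\|_H+\|\beta_0\|_H\le\epsilon$ for every $j$, then $\|\beta-\beta_0\|_H\le\epsilon$.*

PROOF. Let $(\Delta,\delta)$ be the average drift, and let $D=H^{-1}\Delta H^{-1}\succeq0$. Multiplying $(\hat A_0+\Delta)(\beta-\beta_0)=\delta-\Delta\beta_0$ by $(I+D)^{-1}H^{-1}$ gives

$$H(\beta-\beta_0)=(I+D)^{-1}HP\delta-(I+D)^{-1}D\,H\beta_0 .$$

Both $(I+D)^{-1}$ and $(I+D)^{-1}D$ are symmetric with eigenvalues in $[0,1]$, so they have norm at most $1$. Hence

$$\|\beta-\beta_0\|_H\le\|P\delta\|_H+\|\beta_0\|_H\le\frac1k\sum_j\big(\|P\delta^j\|_H+\|\beta_0\|_H\big)\le\epsilon .\qquad\square$$
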